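# A Short Proof of the Error Bound for Quantile Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ong (2021) proved that the policy Q-SAR finds the $m$ arms with the largest $\tau$-quantiles, with an error probability exponentially small in the budget. We give a short elementary proof of their theorem and of the quantile concentration inequality behind it. One telescoping sum bounds the hazard rate of an order statistic, and integrating gives the tail bounds. A direct comparison of sorted estimates then shows that every decision of Q-SAR is correct. The proof needs neither a monotone hazard rate nor a smooth density. It removes the bias term and, whenever the estimator is defined, at least doubles the error exponent.

## 1. Introduction

In fixed-budget best arm identification, an agent spends $N$ samples on $K$ unknown distributions, called arms, and then names the $m$ best. Bubeck et al. (2013) designed Successive Accepts and Rejects (SAR) for arms ranked by their means. Zhang and Ong (2021), cited below as ZO, ranked arms by a quantile and analysed the corresponding policy, Q-SAR. Their main result (ZO, Theorem 4) bounds its probability of error.

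That result rests on a concentration inequality for empirical quantiles (ZO, Theorem 2). ZO first concentrate an order statistic around its mean by the entropy method, and then estimate the distance from that mean to the quantile. We work at the quantile from the start. If the rewards have hazard rate at least $L$, the empirical quantile of rank $k$ has hazard rate at least $kL(1-e^{-Ls})$ at distance $s$ above the true quantile. The right tail bound is the integral of this inequality, and the left tail comes from the same calculation.

The **contributions** of this note are: **(i)** a proof of the quantile inequality that uses one binomial identity and has no bias term; **(ii)** a short argument for the correctness of a phase of SAR; **(iii)** as a consequence, the Q-SAR bound at full strength, under weaker assumptions and with a smaller complexity. Complete proofs are in Appendices A and B. They use no result of ZO and quote no concentration inequality.

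## 2. Concentration Inequalities

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be $n$ independent copies of $X$ in decreasing order. Fix $\tau\in(0,1)$ and write
$$q=1-\tau,\qquad Q=\inf\{x:\mathbb P(X\le x)\ge\tau\}.$$
Call a rank $k\in\{1,\dots,n\}$ *admissible* if $|k-nq|\le1$. We estimate $Q$ by $\hat Q_n=X_{(k)}$ for an admissible $k$.

The rank $\lfloor nq\rfloor$ used by ZO is admissible whenever it is nonzero. The rank $\lfloor nq\rfloor+1$, which inverts the empirical distribution function, is always admissible.

### 2.1. Problem Setting

**Assumption 1.** The variable $X$ is non-negative, with density $f$ and positive survival function $S(x)=\mathbb P(X>x)$. Its hazard rate $h=f/S$ satisfies $h\ge L>0$ on $[0,\infty)$.

ZO assume in addition that $h$ is non-decreasing and that $f$ is continuously differentiable. Their bounds use the constants
$$v^r=\frac{2}{kL^2},\qquad c^r=\frac{2}{kL},\qquad v^l=\frac{2(n-k+1)}{(k-1)^2L^2}.$$
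Statements involving $v^l$ are for $k\ge2$.

### 2.2. Quantiles

**Theorem 1 (Quantile tails).** *Under Assumption 1, for every admissible $k$ and every $\epsilon\ge0$,*
$$\mathbb P(\hat Q_n-Q\ge\epsilon)\le\exp\Big(-\frac{kL^2\epsilon^2}{2+L\epsilon}\Big),\qquad
\mathbb P(Q-\hat Q_n\ge\epsilon)\le\exp\Big(-\frac{nqL^2\epsilon^2}{2\tau}\Big).$$

Since $nq\le k+1\le2k$ and $\tau<2+L\epsilon$, the two bounds give
$$\mathbb P(|\hat Q_n-Q|\ge\epsilon)\le2\exp\Big(-\frac{nqL^2\epsilon^2}{2(2+L\epsilon)}\Big).\tag{1}$$
This is the only tail bound needed for Q-SAR.

**Corollary 1.** *Under Assumption 1, if $k=\lfloor nq\rfloor\ge1$ and $\gamma\ge0$, then*
$$\mathbb P\big(\hat Q_n-Q\ge\sqrt{2v^r\gamma}+c^r\gamma\big)\le e^{-2\gamma},\qquad
\mathbb P\big(Q-\hat Q_n\ge\sqrt{2v^l\gamma}\big)\le e^{-2\gamma}.$$

**Bias term:** Theorem 2 of ZO has $e^{-\gamma}$ on the right and adds $b/n$ to both thresholds, where $b\ge0$ is an unspecified constant depending on the density. It therefore follows from Corollary 1, whatever the value of $b$.

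**Comparison to related work:** It is classical to express the tail of an empirical quantile as a binomial tail. Kolla et al. (2019) then apply the Dvoretzky–Kiefer–Wolfowitz inequality. That argument is short, but its right-tail exponent never exceeds $2nq^2$, so it does not give Corollary 1. Minasyan and Zhivotovskiy (2023) cover all deviations for particular distributions by treating small and large deviations separately. Boucheron and Thomas (2012, Lemma 4.3) use a binomial bound for the left tail of exponential order statistics.

When $k<nq$, even the Chernoff bound for the binomial count is trivial for small right deviations, because the mean count still exceeds $k$. Integrating a hazard rate handles this rounding, and all sizes of deviation, at once.

## 3. Roadmap for Concentration Proofs

Theorem 1 is obtained by integrating the following two inequalities.

**Proposition 1 (Hazard rates of an order statistic).** *Under Assumption 1, let $1\le k\le n$ and let $g$ be the density of $X_{(k)}$. For $y>0$,*
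$$\frac{g(y)}{\mathbb P(X_{(k)}>y)}\ge k\,h(y)\Big(1-\frac{nS(y)}{k+1}\Big),\tag{2}$$
$$\frac{g(y)}{\mathbb P(X_{(k)}\le y)}\ge h(y)\,\frac{nS(y)-k+1}{1-S(y)}.\tag{3}$$

This proposition takes the place of the following steps in ZO:

- the modified logarithmic Sobolev inequality and the entropy bounds;
- Rényi's representation, Harris' inequality and the negative association of spacings;
- the exponential Efron–Stein inequality and the Cramér–Chernoff optimisation;
- the expansion of $\mathbb E X_{(k)}$ around $Q$.

**Remark 1 (Origin of the technique).** The proof of Proposition 1 uses de Moivre's identity for the binomial mean deviation; see Diaconis and Zabell (1991). Bounds on the ratio of a binomial tail to its leading term are also classical, and one very close to the bound behind (2) is due to Bahadur (1960). Our step is to read these ratios as hazard rates of $X_{(k)}$ and integrate them from $Q$.

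**Remark 2 (Centring at the mean).** The inequalities for $X_{(k)}-\mathbb EX_{(k)}$ in ZO (Lemmas 1 and 2) are no longer needed. For completeness, Appendix C gives a separate short proof of them under Assumption 1.

## 4. Quantile Bandits Policy: Q-SAR

There are $K$ independent arms. Arm $i$ has $\tau$-quantile $Q_i$ and satisfies Assumption 1 with constant $L_i$. Put $L=\min_iL_i$. Let $1\le m<K$, and label the arms so that
$$Q_1\ge\dots\ge Q_m>Q_{m+1}\ge\dots\ge Q_K.$$
Arms $1,\dots,m$ are *optimal*. The error $e_N$ is the probability that the policy returns any set other than $\{1,\dots,m\}$.

For a budget $N>K$, set $n_0=0$ and
$$\overline{\log}(K)=\frac12+\sum_{j=2}^K\frac1j,\qquad n_p=\Big\lceil\frac{N-K}{\overline{\log}(K)\,(K+1-p)}\Big\rceil\quad(1\le p<K).$$

**Algorithm 1 (Q-SAR, from ZO).** Start with all arms active and $l=m$. In phase $p=1,\dots,K-1$ there are $r=K+1-p$ active arms.

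1. Bring the number of samples of each active arm up to $n_p$.
2. List the active arms as $a_1,\dots,a_r$, with empirical quantiles $y_1\ge\dots\ge y_r$.
3. If $y_1-y_{l+1}>y_l-y_r$, accept $a_1$ and decrease $l$ by one. Otherwise reject $a_r$. The accepted or rejected arm becomes inactive.

Return the accepted arms together with the last active arm.

### 4.1. Theoretical Analysis

The gap of arm $i$ is $\Delta_i=Q_i-Q_{m+1}$ for $i\le m$, and $\Delta_i=Q_m-Q_i$ for $i>m$. Let $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ be the sorted gaps. The complexity defined by ZO is
$$H^\tau=\max_{i,j}\frac{8j}{q}\Big(\frac{4\alpha}{L_i^2\Delta_{(j)}^2}+\frac{\beta_i}{L_i^2\Delta_{(j)}}\Big),\qquad
\alpha=\frac{4(1+\tau)}{q},\quad\beta_i=\frac43\big(2L_i+b_iqL_i^2\big).$$
Here $b_i$ is their bias constant for arm $i$. We allow any $b_i\ge0$. Our proof produces the complexity
$$G^\tau=\max_j\frac{8j}{q}\Big(\frac{8}{L^2\Delta_{(j)}^2}+\frac{1}{L\Delta_{(j)}}\Big).$$
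Since $4\alpha\ge16$ and $\beta_i\ge2L_i$, we have $G^\tau\le H^\tau/2$.

**Theorem 2 (Error of Q-SAR).** *Let $N>K$.*

*(a) If Q-SAR uses a fixed admissible rank in each phase, then*
$$e_N\le2K^2\exp\Big(-\frac{N-K}{\overline{\log}(K)\,G^\tau}\Big).$$

*(b) If Q-SAR uses the ranks $\lfloor n_pq\rfloor$, with any convention for rank zero, then*
$$e_N\le2K^2\exp\Big(-\frac{N-K}{\overline{\log}(K)\,H^\tau}\Big).$$

Part (b) is Theorem 4 of ZO, without their budget condition $N\ge\frac4q\overline{\log}(K)+K$. Apart from (1), the proof needs one deterministic fact, in which "better" and "worse" refer to true quantiles.

**Lemma 1 (One phase).** *Let $x_1\ge\dots\ge x_r$ be the sorted true quantiles of the active arms, and let $1\le l<r$. Suppose that every estimate has error less than $\epsilon$ and that*
$$\max\{x_1-x_{l+1},\;x_l-x_r\}\ge4\epsilon.$$
*Then step 3 either accepts an arm strictly better than at least $r-l$ active arms, or rejects an arm strictly worse than at least $l$ active arms.*

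*Outline of the proof of Theorem 2.* Any $r$ arms include one with gap at least $\Delta_{(r)}$. By Lemma 1, no mistake occurs if each phase has estimation errors below $\Delta_{(r)}/4$. Inequality (1) and a union bound control the probability that this fails. Appendix B gives the full proof.

**Comparison to related work:** The only earlier proof of this bound that we know is that of ZO, whose bandit argument follows Bubeck et al. (2013, Theorem 1). The accuracy event, the union bound and the induction over phases are due to Bubeck et al., and we keep them. Both earlier proofs suppose a wrong decision, bound each of the two extreme gaps, and reach a contradiction. Lemma 1 replaces that analysis.

The lemma compares the largest empirical gap with half of $\Delta_{(r)}$. Bubeck et al. use this threshold for their multi-bandit policy (their Theorem 2), where gaps decide only rejections. Sorting does not increase the largest estimation error, and this lets the same threshold handle acceptances too. Chen et al. (2014) analyse a related largest-gap rule for combinatorial problems.

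## 5. Conclusion and Discussion

The Q-SAR bound follows from a binomial identity, two elementary integrals and a comparison of sorted lists. The only quantitative property of the rewards that enters is the lower bound on the hazard rate. The resulting complexity $G^\tau$ contains no bias constant, and its $\Delta^{-2}$ term is smaller than that of $H^\tau$ by the factor $2(1+\tau)/(1-\tau)$. We have not addressed whether $G^\tau$ admits a matching lower bound.

## References

Bahadur, R. R. Some approximations to the binomial distribution function. *Annals of Mathematical Statistics*, 31, 1960.

Boucheron, S. and Thomas, M. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17, 2012. arXiv:1207.7209.

Bubeck, S., Wang, T., and Viswanathan, N. Multiple identifications in multi-armed bandits. *ICML*, 2013. arXiv:1205.3181.

Chen, S., Lin, T., King, I., Lyu, M. R., and Chen, W. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*, 2014.

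Diaconis, P. and Zabell, S. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science*, 6, 1991.

Kolla, R. K., Prashanth, L. A., Bhat, S. P., and Jagannathan, K. Concentration bounds for empirical conditional value-at-risk: the unbounded case. *Operations Research Letters*, 47, 2019. arXiv:1808.01739.

Minasyan, A. and Zhivotovskiy, N. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024, 2023.

Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.

Zhang, M. and Ong, C. S. Quantile bandits for best arms identification. *ICML*, 2021. arXiv:2010.11568.

## Appendix A. Concentration Inequality Proofs

**Proof of Proposition 1.** Put $u=S(y)\in(0,1)$. The number $B$ of samples above $y$ is binomial, with masses $\pi_j=\binom nju^j(1-u)^{n-j}$. We have $X_{(k)}>y$ exactly when $B\ge k$, and
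$$g(y)=k\binom nk f(y)\,u^{k-1}(1-u)^{n-k}=k\,h(y)\,\pi_k.$$
With $\pi_{n+1}=0$, the relation $(j+1)(1-u)\pi_{j+1}=(n-j)u\pi_j$ gives
$$(j-nu)\pi_j=(1-u)\big[j\pi_j-(j+1)\pi_{j+1}\big].$$
Summing over $j\ge k$, and over $j<k$, yields de Moivre's identity
$$k(1-u)\pi_k=\sum_{j\ge k}(j-nu)\pi_j=\sum_{j<k}(nu-j)\pi_j.$$
The first sum is at least $(k+1-nu)\,\mathbb P(B\ge k)-\pi_k$. Hence $(k+1)\pi_k\ge(k+1-nu)\,\mathbb P(B\ge k)$, which is (2). The second sum is at least $(nu-k+1)\,\mathbb P(B<k)$, which gives (3). ∎

**Proof of Theorem 1.** We have $S(Q)=q$ and $(\log S)'=-h\le-L$ almost everywhere. Up to sign, the left sides of (2) and (3) are the logarithmic derivatives of the two tails of $X_{(k)}$. Both tails are absolutely continuous and are at most $1$ at $Q$.

For $s\ge0$ we have $nS(Q+s)\le nqe^{-Ls}\le(k+1)e^{-Ls}$. Integrate (2) and use $e^{-z}\le(1+z/2)^{-2}$ for $z\ge0$:
$$-\log\mathbb P(X_{(k)}\ge Q+\epsilon)\ge k\int_0^{L\epsilon}(1-e^{-z})\,dz\ge k\int_0^{L\epsilon}\Big(1-\frac1{(1+z/2)^2}\Big)dz=\frac{kL^2\epsilon^2}{2+L\epsilon}.$$

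For the left tail we may assume $\epsilon<Q$, since otherwise the probability is zero. For $0\le s\le\epsilon$ we have $1-S(Q-s)\le\tau$ and
$$nS(Q-s)\ge nqe^{Ls}\ge k-1+nqLs.$$
Integrating (3) gives
$$-\log\mathbb P(X_{(k)}\le Q-\epsilon)\ge\int_0^\epsilon\frac{nqL^2s}{\tau}\,ds=\frac{nqL^2\epsilon^2}{2\tau}.\qquad∎$$

**Proof of Corollary 1.** The right-tail exponent in Theorem 1 equals $2\epsilon^2/(2v^r+c^r\epsilon)$. For $\epsilon=\sqrt{2v^r\gamma}+c^r\gamma$,
$$\epsilon^2=\epsilon\sqrt{2v^r\gamma}+c^r\gamma\epsilon\ge\gamma(2v^r+c^r\epsilon),$$
so this exponent is at least $2\gamma$. Since $k\le nq$, we also have $\tau/(nq)\le(n-k)/k^2\le L^2v^l/2$. The left-tail exponent is therefore at least $\epsilon^2/v^l$, which equals $2\gamma$ at $\epsilon=\sqrt{2v^l\gamma}$. ∎

## Appendix B. Bandit Proofs

**Proof of Lemma 1.** At least $j$ estimates exceed $x_j-\epsilon$, and at least $r-j+1$ lie below $x_j+\epsilon$. Thus $|y_j-x_j|<\epsilon$ for every $j$, and
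$$\max\{y_1-y_{l+1},\;y_l-y_r\}>2\epsilon.$$
Two estimates more than $2\epsilon$ apart are in the correct strict order. If $a_1$ is accepted, then $y_1-y_{l+1}>2\epsilon$, so $a_1$ is better than each of $a_{l+1},\dots,a_r$. If $a_r$ is rejected, then $y_l-y_r>2\epsilon$, so $a_r$ is worse than each of $a_1,\dots,a_l$. ∎

**Proof of Theorem 2(a).** Draw every arm's reward sequence in advance, so that $\hat Q_{i,n_p}$ is defined for inactive arms too.

*The policy is well defined.* Almost surely, no two arms have equal estimates. Step 3 then rejects when $l=1$, and accepts when $l=r-1\ge2$. Hence $1\le l<r$ in every phase, and $l=1$ at the end.

*The accuracy event.* Let $\xi$ be the event that $|\hat Q_{i,n_p}-Q_i|<\Delta_{(r)}/4$ for every arm $i$ and phase $p$, where $r=K+1-p$. Every arm satisfies Assumption 1 with the constant $L$. For $n=n_p$ and $\epsilon=\Delta_{(r)}/4$, the exponent in (1) is
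$$\frac{n_pq}{64/(L\Delta_{(r)})^2+8/(L\Delta_{(r)})}\ \ge\ \frac{r\,n_p}{G^\tau}\ \ge\ \frac{N-K}{\overline{\log}(K)\,G^\tau}.$$
There are fewer than $K^2$ pairs $(i,p)$, so $\mathbb P(\xi^c)$ is at most the bound in (a).

*No mistake occurs on $\xi$.* Suppose that all decisions before phase $p$ were correct. Then exactly $l$ active arms are optimal, so $x_l\ge Q_m$ and $x_{l+1}\le Q_{m+1}$. One of the $r$ active arms has gap at least $\Delta_{(r)}$. Therefore
$$\max\{x_1-x_{l+1},\;x_l-x_r\}\ge\max\{x_1-Q_{m+1},\;Q_m-x_r\}\ge\Delta_{(r)},$$
and Lemma 1 applies with $\epsilon=\Delta_{(r)}/4$. A non-optimal arm is better than at most $r-l-1$ active arms, so it is not accepted. An optimal arm is worse than at most $l-1$ active arms, so it is not rejected.

By induction every decision is correct. Since $l=1$ at the end, the last active arm is the one optimal arm not yet accepted. ∎

**Proof of Theorem 2(b).** If $n_1q\ge1$, all the ranks are admissible, and (b) follows from (a) and $G^\tau\le H^\tau$.

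If $n_1q<1$, we check that the bound exceeds $1$. Since $q=S_i(Q_i)\le e^{-LQ_i}$, every $Q_i$ lies in $[0,\log(1/q)/L]$. Thus $L\Delta_{(K)}\le\log(1/q)\le q^{-1/2}$, and
$$H^\tau\ge\frac{8K}{q}\cdot\frac{16}{qL^2\Delta_{(K)}^2}\ge\frac{128K}{q}>Kn_1\ge\frac{N-K}{\overline{\log}(K)}.$$
The right side of (b) is then at least $2K^2/e>1$. ∎

## Appendix C. Order Statistics Around Their Mean

Nothing above depends on this appendix, which recovers Lemmas 1 and 2 of ZO. The comparison step is the classical fact that the dispersive order implies the convex order of the centred variables (Shaked and Shanthikumar, 2007, Section 3.B). We include its proof.

**Proposition 2.** *Under Assumption 1, let $1\le k\le n$ and $Z=X_{(k)}-\mathbb EX_{(k)}$. Then*
$$\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2v^r}{2(1-c^r\lambda)}\quad(0\le\lambda<1/c^r),\qquad
\log\mathbb Ee^{-\lambda Z}\le\frac{\lambda^2v^l}{2}\quad(\lambda\ge0).$$
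*For $\gamma\ge0$, each of the events $\{Z\ge\sqrt{2v^r\gamma}+c^r\gamma\}$ and $\{-Z\ge\sqrt{2v^l\gamma}\}$ has probability at most $e^{-\gamma}$.*

**Proof.** Put $Y=-L^{-1}\log S(X_{(k)})$. Then $LY$ is the $k$-th largest of $n$ independent standard exponentials. By Rényi's representation (Boucheron and Thomas, 2012, Theorem 2.5), it is distributed as $\sum_{j=k}^nE_j/j$, with the $E_j$ independent standard exponentials.

Since $h\ge L$, the difference $D=Y-X_{(k)}$ is a non-negative, non-decreasing function of $X_{(k)}$. For real $\lambda<kL$, convexity of $\varphi(z)=e^{\lambda z}$ gives
$$\mathbb E\varphi(Y-\mathbb EY)\ge\mathbb E\varphi(Z)+\operatorname{Cov}(\varphi'(Z),D)\ge\mathbb E\varphi(Z).$$
The last step holds because non-decreasing functions of one random variable have non-negative covariance. All terms are finite because $X_{(k)}$ and $D$ lie in $[0,Y]$. Hence
$$\log\mathbb Ee^{\lambda Z}\le\sum_{j=k}^n\psi\Big(\frac{\lambda}{jL}\Big),\qquad\psi(t)=-t-\log(1-t).$$
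We have $\psi(t)\le t^2/(2(1-t))$ for $0\le t<1$, and $\psi(t)\le t^2/2$ for $t\le0$. Also
$$\sum_{j=k}^nj^{-2}\le\min\Big\{\frac2k,\ \frac{n-k+1}{k^2}\Big\}.$$
These give both moment bounds. The tail bounds follow from Markov's inequality with $\lambda=a/(1+ca)$ and $a=\sqrt{2\gamma/v}$, taking $(v,c)=(v^r,c^r)$ for $Z$ and $(v,c)=(v^l,0)$ for $-Z$. ∎
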